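# Sharp kernel regularity for the reconstruction of image geodesics from the initial momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vialard proved that the initial momentum determines a geodesic of image matching, even for discontinuous images, when the reproducing kernel has a Lipschitz derivative. We find how far this hypothesis can be lowered among all admissible kernels, without assuming translation invariance. For $0<\alpha,\beta<1$, uniqueness holds for all $C^{1,\alpha}$ kernels and all compactly supported $C^\beta$ momenta exactly when $\alpha\ge\max(1/2,1-\beta)$. The bound $1/2$ remains sharp for $C^\infty$ momenta, and for the momenta of optimal matchings between $C^\infty$ images. When momentum may sit on edges, a concave modulus of continuity $\omega$ for the derivative of the kernel guarantees uniqueness exactly when $\int_0^1 dr/\sqrt{r\omega(r)}=\infty$. The counterexamples involving optimal matchings use finite-dimensional spaces of vector fields and no change of contrast.

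## 1. Introduction

The starting point of this work is the practice of encoding a deformation by its initial momentum. In large deformation matching, a template $I_0$ is compared with a target by minimizing

$$\mathcal J(v)=\frac12\int_0^1\|v_t\|_V^2\,dt+\int_M|I_0\circ\phi_1^{-1}-I_{\rm targ}|^2\,dx. \tag{1}$$

Here $V$ is a Hilbert space of vector fields and $\phi_t$ is the flow of $v$. Minimizers exist, and solve the geodesic equation, as soon as $V$ embeds in $C^1$. Shooting methods and statistics on momenta [VMYT] rely on a further fact, namely that the initial momentum determines the geodesic.

This fact was established for $H^1$ templates in [TY] and for plane curves in [GTY]. Vialard [Via] treated piecewise Lipschitz images, whose momentum has a singular part on the edges, assuming that the kernel has a Lipschitz derivative. The later general theories [You, ATTY, AT] also solve a differential equation with a locally Lipschitz right-hand side, and require at least that much of the kernel. An admissible translation-invariant kernel automatically has a Lipschitz derivative, so the question concerns spatially varying metrics. We know of no earlier uniqueness theorem or counterexample for images below this regularity.

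On a finite-dimensional manifold, geodesics of a $C^{1,\alpha}$ metric can branch for every $\alpha<1$, as Hartman showed [Har]; see also [AKKLT, §2.5] and [SS]. One might expect the same for images. We find instead two thresholds, half a derivative apart.

For regular images the threshold is $C^{1,1/2}$. A $C^{1,\alpha}$ kernel with $\alpha\ge1/2$ gives uniqueness whenever the momentum has $1-\alpha$ derivatives in $L^1$ (Theorem 1). Neither exponent can be lowered, even if $V$ contains every smooth field with compact support in $M$. In particular, for $\alpha<1/2$ an affine template with a $C^\infty$ momentum can generate a continuum of geodesics (Theorem 2). The exponent $1/2$ is also sharp for recovering optimal matchings between smooth images, with a counterexample in which $\dim V=3$ (Theorem 3).

For discontinuous images, Vialard's hypothesis can be improved only by logarithms. The modulus $r\log^\mu(1/r)$ for the derivative of the kernel suffices exactly when $\mu\le2$. Beyond the threshold there are a two-dimensional $V$, a binary template and a continuum of smooth targets whose optimal matchings are different but have the same initial momentum (Theorem 4).

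Several ingredients are classical. Theorem 1 combines an endpoint form of Young's inequality for Stieltjes integrals [Yng] with a limiting argument in the manner of Yudovich [Yud]. The example in Theorem 4 adapts Hartman's mechanism, and its integral condition is the one Vázquez attached to the inequality $Y''\le\omega(Y)$ [Vaz]. The main new ingredient is a branching lemma. It lets an initially smooth momentum acquire oscillations from its own flow, and these oscillations then make the geodesic branch.

Section 2 fixes the framework. Section 3 states the branching lemma, whose proof is deferred to Section 7. Sections 4 and 5 treat regular and discontinuous images, and two auxiliary lemmas are proved in the appendix.

## 2. Framework and notations

### 2.1. Kernels

Let $n\ge1$ and let $M$ be the open unit ball of $\mathbb R^n$. We write $x=(x',y)\in\mathbb R^{n-1}\times\mathbb R$ and denote the last basis vector by $\mathbf e$.

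A Hilbert space $V$ is *admissible* if it embeds continuously in $C^1_0(\mathbb R^n,\mathbb R^n)$. Its reproducing kernel is denoted by $k$. In all the examples, and whenever (1) is considered, the fields of $V$ vanish outside $M$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. We say that $V$ satisfies $(K_\omega)$ if it is admissible and

$$|\partial_1k(x,z)-\partial_1k(\tilde x,z)|\le C\,\omega(|x-\tilde x|)\qquad\text{for all }x,\tilde x,z.$$

For $\omega(r)=r^\alpha$ we write $(K_\alpha)$; this is what we mean by a $C^{1,\alpha}$ kernel. The uniqueness theorems assume only $(K_\omega)$. The counterexamples have the stronger property that $V$ embeds continuously in $C^{1,\omega}$.

### 2.2. Momenta and geodesics

A *momentum* is a finite $\mathbb R^n$-valued measure with compact support. The field $Km=\int k(\cdot,z)\,dm(z)$ satisfies $\langle Km,w\rangle_V=\langle m,w\rangle$ for $w\in V$.

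Write $m_0=p_0\nu$ with $\nu=|m_0|$. A field $v\in L^1([0,1],C^1_0)$ with flow $\phi_t$ transports $m_0$ to

$$m_t=(\phi_t)_\#(p_t\nu),\qquad p_t=(d\phi_t)^{-1*}p_0.$$

Since $\dot p_t=-(dv_t\circ\phi_t)^*p_t$, every $C^1$ field $w$ satisfies

$$\frac d{dt}\langle m_t,w\rangle=\langle m_t,[v_t,w]\rangle,\qquad [v,w]=dw\,v-dv\,w. \tag{2}$$

For two flows, put $D=\|\phi_t-\tilde\phi_t\|_{L^\infty(\nu)}$ and $\Pi=\|p_t-\tilde p_t\|_{L^1(\nu)}$. Then, with $C$ depending only on the mass of $m_t$,

$$|\langle m_t-\tilde m_t,w\rangle|\le C(D+\Pi)\|w\|_{C^1}. \tag{3}$$

A *geodesic generated by $m_0$* is a field $v\in L^1([0,1],V)$ such that $v_t=Km_t$. This is the equation of [Via, §4.2]. Under $(K_\omega)$, a geodesic is bounded in $C^{1,\omega}$, because $m_t$ has bounded mass. The contrast variable of [Via] obeys a decoupled copy of the same equation on $\mathbb R$, so we leave it out.

We will build spaces as ranges of bounded linear maps $\Lambda:\mathcal H\to C^1_0$, where $\mathcal H$ is a Hilbert space. With the quotient norm, $V=\Lambda\mathcal H$ is admissible and $K=\Lambda\Lambda^*$. For $b\in\mathcal H$, consider the equation

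$$h_t=b+\Lambda^*m_t,\qquad m_t\text{ transported by }v=\Lambda h. \tag{4}$$

When $b=0$, the field $v$ is a geodesic.

**Lemma 1.** *Equation (4) has a solution on every bounded time interval. Each solution is Lipschitz in time and has constant norm. If $b_k\to b$, any corresponding sequence of solutions has a subsequence converging uniformly to a solution for $b$.*

The proof, of Peano type, is in the appendix. Thus admissibility alone gives global existence, and only uniqueness depends on further regularity.

### 2.3. The momentum of an optimal matching

For admissible $V$ and piecewise Lipschitz images, (1) has minimizers and each of them is a geodesic [Via, Theorem 2]. We need the resulting momentum in two cases. If $I_0$ is $C^1$, it is

$$m_0=2\det(d\phi_1)\,(I_0-I_{\rm targ}\circ\phi_1)\,\nabla I_0\;\mathbf 1_M. \tag{5}$$

If $I_0=\mathbf 1_U$, where $U\Subset M$ and the target are smooth, it is determined by its final value

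$$m_1=(2I_{\rm targ}-1)\,\mathbf n\,dS\quad\text{on }\phi_1(\partial U), \tag{6}$$

where $\mathbf n$ is the outer normal and $dS$ is surface measure.

## 3. Branching lemma

The fields $\mathbf e$, $\cos(\lambda y)\mathbf e$ and $\sin(\lambda y)\mathbf e$ span a Lie algebra. For velocities in their span, (2) therefore closes on three moments. We place infinitely many such systems in disjoint cubes and couple them through three common controls.

### 3.1. The space of fields

Fix $0<\alpha<\gamma<1$ and $x_0\in\overline M$. After a rotation, $x_0$ lies on the first axis. Choose open cubes $B_0$ and $B_j^\pm$, $j\ge1$, centred on that axis and with sides parallel to the axes. Their closures are disjoint and contained in $M\setminus\{x_0\}$. The *twins* $B_j^\pm$ have side $\ell_j=\ell_1j^{-2}$ and converge to $x_0$, and $B_0$ has side $\ell_0$. We keep only $B_0$ and the twins with $j\ge j_0$, where $j_0$ will be large.

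For each cube $B$, let $B'$ and $B''$ be the concentric cubes with half and a quarter of its side. Let $y_B$ be the last coordinate measured from its centre. Let $\chi_B\in C_c^\infty(B,[0,1])$ be a rescaled copy of a fixed cutoff, equal to $1$ on $B'$.

Given $\varepsilon\in(0,1]$, attach to $B_j^\pm$ the numbers

$$\sigma_j=j^{-5},\qquad\lambda_j=j^52^j,\qquad\kappa_j=2^{-\gamma j},\qquad z_j=\varepsilon j^72^{-(1-\gamma)j}.$$

They satisfy

$$\sigma_j\lambda_j=2^j,\qquad\sigma_j\kappa_jz_j=\varepsilon j^22^{-j},\qquad\kappa_jz_j/\lambda_j=\varepsilon j^24^{-j}.$$

Attach to $B_0$ the numbers $\sigma_0=0$, $\kappa_0=1$ and $z_0=\lambda_0=32/\ell_0$. In what follows, $j$ and $\pm$ are the labels of the cube $B$. Set

$$X=\sum_B\pm\sigma_j\chi_B\,\mathbf e,\qquad E=\sum_B\frac{\kappa_j}{\lambda_j}\chi_B\,e^{i\lambda_jy_B}\,\mathbf e.$$

The terms of $X$ have disjoint supports and $C^2$ norms $O(1/j)$, so $X\in C^2$. The terms of $E$ have summable $C^{1,\alpha}$ norms $O(\kappa_j\lambda_j^\alpha)$, so $E\in C^{1,\alpha}$.

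Let $\mathcal O=M\setminus(\{x_0\}\cup\bigcup_B\overline{B'})$, and fix an integer $N>n/2+2$. Given weights $\rho_j\in[0,1]$, define the real Hilbert space and the map

$$\mathcal H=\mathbb R\oplus\mathbb C\oplus\bigoplus_BH^N_0(B,\mathbb R^n)\oplus H^N_0(\mathcal O,\mathbb R^n),$$

$$\Lambda(u,c,(w_B),w)=uX+\operatorname{Re}(\bar cE)+\sum_B\rho_jw_B+w.$$

The space $V=\Lambda\mathcal H$ embeds continuously in $C^{1,\alpha}$. If all the $\rho_j$ are positive, a partition of unity shows that it contains $C_c^\infty(M\setminus\{x_0\},\mathbb R^n)$.

### 3.2. Equations for the moments

Let $m_0=\sum_Bm_B$ be a momentum with $m_B$ supported in $B''$. We call it *paired* if twins carry translates of the same measure.

A *trajectory* is a piecewise continuous map $h=(u,c,(w_B),w):[0,1]\to\mathcal H$ with $\|h_t\|\le2$ that satisfies all components of $h_t=\Lambda^*m_t$ except possibly the first. Thus $c=\langle m_t,E\rangle$, while $u$ is free. The trajectory gives a geodesic if also $u=\langle m_t,X\rangle$.

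Define the moments

$$\zeta_B=z_j^{-1}\langle m_B(t),e^{i\lambda_jy_B}\mathbf e\rangle,\qquad a_B=\kappa_jz_j^{-1}\langle m_B(t),\mathbf e\rangle.$$

We also write $\zeta_0$, $\zeta_j^\pm$, and similarly for other quantities attached to cubes.

**Lemma 2.** *Let $j_0$ be large, and let the $\rho_j\ge0$ be small enough, depending on the preceding data. Along every trajectory, $m_B(t)$ stays in $B'$ and*

$$\dot\zeta_B=\pm i\sigma_j\lambda_ju\,\zeta_B+ic\,a_B+R_B,\qquad\dot a_B=\kappa_j^2\big(\operatorname{Im}(\bar c\zeta_B)+S_B\big), \tag{7}$$

*with $|R_B|+|S_B|\le2^{-j_0}$. The remainders vanish when $\rho_j=0$. If $m_0$ is paired, then $m_t$ stays paired as long as $u=0$, and*

$$|R_j^+-R_j^-|+|S_j^+-S_j^-|\le2^{-j_0}\int_0^t|u|. \tag{8}$$

*Proof.* On $B'$ the velocity is $g\,\mathbf e+\rho_jw_B$, where

$$g=\pm\sigma_ju+\frac{\kappa_j}{\lambda_j}\operatorname{Re}(\bar ce^{i\lambda_jy_B}).$$

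Its size is at most $2\sigma_j+2\kappa_j/\lambda_j+C\rho_j<\ell_j/8$. Hence points of $B''$ stay in $B'$ until time $1$. Direct computation gives

$$[g\mathbf e,\mathbf e]=\kappa_j\operatorname{Im}(\bar ce^{i\lambda_jy_B})\,\mathbf e,\qquad[g\mathbf e,e^{i\lambda_jy_B}\mathbf e]=\big(\pm i\sigma_j\lambda_ju\,e^{i\lambda_jy_B}+i\kappa_jc\big)\mathbf e.$$

So (2) yields (7), with

$$R_B=\frac{\rho_j}{z_j}\langle m_B(t),[w_B,e^{i\lambda_jy_B}\mathbf e]\rangle,\qquad S_B=\frac{\rho_j}{\kappa_jz_j}\langle m_B(t),[w_B,\mathbf e]\rangle.$$

Let $C_j$ denote constants independent of the weights and of the trajectory. Both $v$ and $w_B$ have $C^2(B')$ norm at most $C_j$. Thus $m_B(t)$ has mass at most $C_j$, and $|R_B|+|S_B|\le C_j\rho_j$.

For paired data, identify the twins by translation and define $D,\Pi$ for their two flows. By (3) and the equation for $w_B$,

$$\|w_j^+-w_j^-\|_{H^N}\le C_j(D+\Pi).$$

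The two velocities therefore differ in $C^1(B')$ by at most $C_j(|u|+D+\Pi)$. Their $C^2$ bound and Gronwall's inequality give $D+\Pi\le C_j\int_0^t|u|$. This proves that pairing persists while $u=0$. By (3) again, the left side of (8) is at most $C_j\rho_j\int_0^t|u|$. It remains to require $C_j\rho_j\le2^{-j_0}$. $\square$

The choice of parameters now gives

$$c=\zeta_0+\varepsilon\sum_{j\ge j_0}j^24^{-j}(\zeta_j^++\zeta_j^-), \tag{9}$$

$$\frac d{dt}\langle m_t,X\rangle=\varepsilon\sum_{j\ge j_0}j^22^{-j}f_j,\qquad f_j=\operatorname{Im}\big(\bar c(\zeta_j^+-\zeta_j^-)\big)+S_j^+-S_j^-. \tag{10}$$

Call a trajectory *normalized* if, at some time, $a_0=1$ and $|\zeta_B|,|a_B|\le2$ for all $B$. We write $o(1)$ for quantities tending to $0$ as $j_0\to\infty$, uniformly in time, in the cube, in $\varepsilon$ and in the trajectory. A normalized trajectory satisfies

$$|\zeta_B|+|a_B|\le C,\qquad\dot a_B=o(1),\qquad\dot c=ic+o(1), \tag{11}$$

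with $C$ absolute. Indeed, the term in $u$ in (7) does not change $|\zeta_B|$, so the first bound follows from Gronwall's inequality. The second holds for twins because $\kappa_j=o(1)$, and for $B_0$ because $c=\zeta_0+o(1)$. The third follows by differentiating (9), since $|\dot\zeta_j^\pm|\le C2^j$.

We also record an elementary inequality. Suppose that real numbers $f_j$ satisfy $|f_j|\le C$, and that $f_j\ge2^j\delta/10$ whenever $2^j\delta\le\tau_1$. Then

$$\sum_{j\ge j_0}j^22^{-j}f_j\ge\frac1{50}\,\delta\log^3\frac1\delta\qquad\text{for }0<\delta\le\delta_0(C,\tau_1,j_0)<1. \tag{12}$$

To see this, let $J=\lfloor\log_2(\tau_1/\delta)\rfloor$. For small $\delta$ the terms with $j\le J$ contribute at least $\delta J^3/40$, and the others contribute $O(\delta J^2)$.

### 3.3. Statement of the lemma

**Lemma 3 (branching).** *Let $j_0$ be large, let $m_0$ be paired, and choose the weights as in Lemma 2. Suppose that a normalized trajectory $h$ satisfies $u\equiv0$, $\|h_t\|\le3/2$ and*

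$$\operatorname{Re}(\bar c\,\zeta_j^\pm)\ge\tfrac1{10}\quad\text{on }[\tfrac12,\tfrac34],\text{ for all }j\ge j_0. \tag{13}$$

*Then $\Lambda h$ is a geodesic. For every $t_0\in[\frac12,\frac34]$, there is another geodesic generated by $m_0$ that agrees with $\Lambda h$ on $[0,t_0]$ and on no longer initial interval.*

## 4. Regular images

### 4.1. Uniqueness

For $0<\beta<1$, let $\mathcal N^\beta$ be the space of functions with finite norm

$$\|g\|_{L^1}+\sup_{l\ne0}|l|^{-\beta}\|g(\cdot+l)-g\|_{L^1}.$$

It contains $BV(\mathbb R^n)$ and the compactly supported $C^\beta$ functions. Fix an even probability density $\varrho\in C_c^\infty$, and set $\varrho_r=r^{-n}\varrho(\cdot/r)$ and $g_r=g*\varrho_r*\varrho_r$. Hölder norms include the supremum norm. The next lemma is proved in the appendix.

**Lemma 4.** *Composition with a bi-Lipschitz diffeomorphism and multiplication by a $C^\beta$ function are bounded operations on $\mathcal N^\beta$. For $0<r\le1$,*

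$$\|g-g_r\|_{L^1}\le Cr^\beta\|g\|_{\mathcal N^\beta},\qquad\Big|\int G\,\partial_ig_r\Big|\le C\log(2/r)\,\|g\|_{\mathcal N^\beta}\|G\|_{C^{1-\beta}}.$$

**Theorem 1.** *Let $1/2\le\alpha<1$ and assume $(K_\alpha)$. Every momentum with a density in $\mathcal N^{1-\alpha}$ generates exactly one geodesic.*

*Proof.* Put $\beta=1-\alpha$, so that $\beta\le\alpha$. Let $v,\tilde v$ be two geodesics, with inverse flows $\psi_t,\tilde\psi_t$. The fields are bounded in $C^{1,\alpha}$, so the differentials of the flows and of their inverses are bounded in $C^\alpha$. A change of variables gives

$$\langle m_t,w\rangle=\int(m_0\circ\psi_t)\cdot F(d\psi_t)\,w\,dx,\qquad F(A)=(\det A)A.$$

In particular $m_t\in\mathcal N^\beta$, by Lemma 4. We may therefore restart at the end of the maximal initial interval of agreement, and it suffices to prove $v=\tilde v$ for small $t$.

Let $\xi=\tilde\psi_t-\psi_t$ and $Y(t)=\int_0^t\|v_s-\tilde v_s\|_V\,ds$. Differentiating $\tilde\psi_s\circ\phi_s$ in $s$ gives

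$$\xi\circ\phi_t=\int_0^t\big[d\tilde\psi_s\,(v_s-\tilde v_s)\big]\circ\phi_s\,ds,\qquad\text{hence}\qquad\|\xi\|_{C^\alpha}\le CY(t).$$

For small $t$, the maps $\psi^\theta=\psi_t+\theta\xi$, $0\le\theta\le1$, satisfy $\|d\psi^\theta-\mathrm{Id}\|_\infty\le1/2$. They are thus uniformly bi-Lipschitz diffeomorphisms.

Take $\|w\|_V\le1$ and write $\langle\tilde m_t-m_t,w\rangle=A_1+A_2$, where

$$A_1=\int(m_0\circ\tilde\psi_t)\cdot\big(F(d\tilde\psi_t)-F(d\psi_t)\big)w,\qquad A_2=\int(m_0\circ\tilde\psi_t-m_0\circ\psi_t)\cdot F(d\psi_t)w.$$

Since $F$ is polynomial, $A_1$ is a finite sum of terms $\int g\,\partial_i\xi_l$. Each $g$ is a component of $m_0\circ\tilde\psi_t$ times a function bounded in $C^\alpha$. Because $\alpha\ge\beta$, it is bounded in $\mathcal N^\beta$. Replace $g$ by $g_r$, using $\|d\xi\|_\infty\le1$, and integrate by parts. Lemma 4 gives

$$|A_1|\le Cr^\beta+CY\log(2/r).$$

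In $A_2$, replacing $m_0$ by $(m_0)_r$ costs at most $Cr^\beta$. What remains is

$$\int_0^1\sum_i\int\partial_i(m_0)_r\cdot G_i^\theta\,dx\,d\theta,\qquad G_i^\theta=\frac{\xi_i\,F(d\psi_t)w}{\det d\psi^\theta}\circ(\psi^\theta)^{-1}.$$

Since $\|G_i^\theta\|_{C^\alpha}\le CY$, the term $A_2$ obeys the same bound as $A_1$.

Taking the supremum over $w$, we obtain $\dot Y\le Cr^\beta+CY\log(2/r)$ for every $r\in(0,1]$. Thus $Y(t)\le Cr^\beta(2/r)^{Ct}$. Letting $r\to0$ gives $Y(t)=0$ for all small $t$. $\square$

### 4.2. Optimality of the exponents

**Theorem 2.** *Let $0<\alpha<1$ and $x_0\in\overline M$. In each case below, there are a Hilbert space with*

$$C_c^\infty(M\setminus\{x_0\},\mathbb R^n)\subset V\hookrightarrow C^{1,\alpha},$$

*whose fields vanish outside $M$, and a momentum $m_0$ supported in $M\cup\{x_0\}$ that generates a continuum of geodesics.*

1. *$\alpha<1/2$, and $m_0=P\nabla I_0$ with $I_0$ affine and $P\in C_c^\infty(\mathbb R^n)$.*
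2. *$0<\beta<1-\alpha$, and $m_0=P\nabla I_0$ with $I_0$ affine and $P\in C_c^\beta(\mathbb R^n)$.*
3. *$n\ge2$, and $m_0$ is a normal momentum with $C^\infty$ density on the flat edge of a half-ball.*

If $x_0\in\partial M$, the space contains all of $C_c^\infty(M,\mathbb R^n)$. If $x_0\in M$, the momentum has compact support in $M$.

*Proof.* Use Section 3 with $\varepsilon=1$. Choose $\gamma>\alpha$ below $1/2$, $1-\beta$ or $1$, according to the case. We take $m_B=P_B\,\mathbf e$, with $I_0=y$ in the first two cases.

Let $P_{B_0}\ge0$ have mass $\lambda_0$ and be supported within $2^{-j_0}$ of the centre of $B_0$. It is a smooth function in cases 1 and 2, and a smooth density on $\{y=0\}$ in case 3. Initially $a_0=1$ and $\zeta_0=1+o(1)$.

For a twin $B$, rescale a fixed smooth probability density into the concentric cube of side $\ell_j/8$. Average its translates by $s\mathbf e$ over $s\in[0,2\pi/\lambda_j]$, and call the result $\theta_B$. For large $j_0$ it is supported in $B''$, and $\|\theta_B\|_{C^l}\le C_l\ell_j^{-n-l}$. Under the measure $\theta_B\,dx$, the phase $\lambda_jy_B$ is uniformly distributed modulo $2\pi$. In case 3 we use instead a rescaled smooth probability density $\theta'_B(x')$ on $B''\cap\{y=0\}$. Define $P_B$ as follows.

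| Case | $P_B$ | $(\zeta_B,a_B)$ at $t=0$ |
|---|---|---|
| 1 | $z_j\kappa_j^{-1}\theta_B$ | $(0,1)$ |
| 2 | $z_j(1+2\cos\lambda_jy_B)\,\theta_B$ | $(1,\kappa_j)$ |
| 3 | $z_j\theta'_B(x')\,\delta_{\{y=0\}}$ | $(1,\kappa_j)$ |

In case 1, $z_j/\kappa_j=j^72^{-(1-2\gamma)j}$ decays exponentially while $\ell_j$ decays polynomially. Hence $P=\sum_BP_B$ is $C^\infty$. The same argument applies to the density in case 3. In case 2, the norms $\|P_B\|_{C^\beta}\le Cz_j\ell_j^{-n}\lambda_j^\beta$ are summable.

The momentum is paired, and $\langle m_0,E\rangle=1+o(1)$. Choose positive weights as in Lemma 2, small enough that $\|\Lambda^*m_0\|\le3/2$. Apply Lemma 1 with the first summand of $\mathcal H$ removed. This gives a normalized trajectory with $u\equiv0$ and norm at most $3/2$. By (7) and (11),

$$c(t)=e^{it}+o(1),\qquad\zeta_j^\pm(t)=\zeta_j^\pm(0)+a_j^\pm(0)(e^{it}-1)+o(1).$$

Thus $\operatorname{Re}(\bar c\zeta_j^\pm)$ equals $1-\cos t+o(1)$ in case 1, and $\cos t+o(1)$ in the other cases. Both main terms exceed $0.12$ on $[\frac12,\frac34]$. So (13) holds for large $j_0$, and Lemma 3 applies. $\square$

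**Remark.** These geodesics give different paths of images. If two paths coincided, $v_t-\tilde v_t$ would be tangent to the common level sets, or to the common edge. Both momenta are normal to these, so $\|v_t-\tilde v_t\|_V^2=\langle m_t-\tilde m_t,v_t-\tilde v_t\rangle=0$.

### 4.3. Reconstruction of optimal matchings

Restricting attention to the momenta of minimizers does not lower the threshold.

**Theorem 3.** *(a) Assume $(K_{1/2})$. Let $I_0\in C^{1,1/2}(\overline M)$, and let the target be piecewise Lipschitz on a finite Lipschitz partition. Each minimizer of (1) is the only geodesic generated by its initial momentum.*

*(b) For $0<\alpha<1/2$, there are a three-dimensional space $V\subset C^{1,\alpha}$ and two images in $C^\infty(\overline M)$ such that the initial momentum of every minimizer generates a continuum of geodesics.*

*Proof.* (a) A minimizer is a geodesic, so $d\phi_1\in C^{1/2}$. The momentum (5) is then the product of a $BV$ function and a $C^{1/2}$ function. It lies in $\mathcal N^{1/2}$, and Theorem 1 applies.

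(b) Take $\alpha<\gamma<1/2$, and keep only the summands $\mathbb R\oplus\mathbb C$ of $\mathcal H$. Lemmas 2 and 3 hold with the same proofs and with zero remainders. Let $P$ be the function of case 1 above, where $\varepsilon$ will now be chosen small after $j_0$. Take $I_{\rm targ}=0$ and

$$I_0(x',y)=\Big(1+\int_{-1}^yP(x',s)\,ds\Big)^{1/2}.$$

All fields are parallel to $\mathbf e$, so only the last component of a momentum affects the geodesics it generates. For a minimizer $h=(u,c)$, formula (5) shows that this component is $P\det d\phi_1$ at time $0$, and hence $(\phi_1)_\#P$ at time $1$. We will prove that $u\equiv0$ and that (13) holds.

*Values at time 1.* Each cube is invariant under the flow. Hence $|u(1)|\le2\sum\sigma_jz_j/\kappa_j=o(1)$ and $|c(1)|\le1+o(1)$. The norm of $h$ is constant, so it is at most $3/2$, and Lemma 2 applies. It follows that $a_B(1)=1$ for every $B$, and that $u(1)=0$. Moreover $|\zeta_0(1)|=1+o(1)$, because the image of the support of $P_{B_0}$ has diameter $o(1)$.

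*Expansion of the moments.* Let $\delta(t)=\int_0^tu$. In the twin $B_j^\pm$, put

$$g=c\,e^{\mp i2^j\delta},\qquad\hat\zeta=\zeta_j^\pm e^{\mp i2^j\delta}.$$

The phase $\Psi_t=\lambda_jy_B\circ\phi_t\mp2^j\delta(t)$ solves $\dot\Psi=\operatorname{Re}(\kappa_j\bar g\,e^{i\Psi})$. The number $\kappa_j\hat\zeta(1)$ is the mean of $e^{i\Psi_1}$ over a uniformly distributed initial phase.

This mean is a smooth function of the control $\kappa_jg\in C([0,1],\mathbb C)$, with second derivative bounded on bounded sets. It vanishes at $0$, and its differential there is $\frac i2\int_0^1$. Taylor's formula therefore gives

$$\hat\zeta(1)=\frac i2\int_0^1g+\kappa_j\mathcal R(g),$$

where $\mathcal R$ is bounded and Lipschitz on $\{\|g\|_\infty\le2\}$, uniformly in $j$. Equations (7) become $\frac d{dt}\hat\zeta=iga$ and $\dot a=\kappa_j^2\operatorname{Im}(\bar g\hat\zeta)$, with $a(1)=1$. Solving backwards, we find

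$$\hat\zeta(t)=\frac i2\int_0^1\operatorname{sgn}(t-s)\,g(s)\,ds+\kappa_j\mathcal R_t(g), \tag{14}$$

where $\mathcal R_t$ has the same properties, uniformly in $t$.

In particular the trajectory is normalized at time $1$. By (11), $|c|=1+o(1)$ and the argument of $c$ increases at speed $1+o(1)$. The symmetric function

$$\Gamma(t,s)=\operatorname{sgn}(t-s)\operatorname{Im}\big(c(t)\bar c(s)\big)$$

is therefore nonnegative and equals $\sin|t-s|+o(1)$.

*The minimizer has $u\equiv0$.* The functions $g$ of two twins differ by at most $C2^j\|\delta\|_\infty$, and $\sum j^2\kappa_j<\infty$. Substituting (14) in (10) gives

$$\dot u(t)=\varepsilon\int_0^1\Gamma(t,s)\,W\big(\delta(t)-\delta(s)\big)\,ds+O(\varepsilon\|\delta\|_\infty),\qquad W(r)=\sum_{j\ge j_0}j^22^{-j}\sin(2^jr).$$

By (12) and oddness, $rW(r)\ge0$ on a neighbourhood of $0$ independent of $\varepsilon$. By (10) and $u(1)=0$, we have $\|\delta\|_\infty\le C\varepsilon$. For small $\varepsilon$, all differences $\delta(t)-\delta(s)$ therefore lie in that neighbourhood.

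Multiply the equation by $\delta$ and integrate, using $\delta(0)=u(1)=0$ and the symmetry of $\Gamma$:

$$-\int_0^1u^2=\frac\varepsilon2\iint\Gamma(t,s)\,\big(\delta(t)-\delta(s)\big)W\big(\delta(t)-\delta(s)\big)\,ds\,dt+O(\varepsilon\|\delta\|_\infty^2)\ge-C\varepsilon\int_0^1u^2.$$

Thus $u\equiv0$ when $\varepsilon$ is small. Twins then have the same flow, so the last component of the initial momentum is paired. Finally, (14) gives

$$\operatorname{Re}(\bar c\zeta_j^\pm)(t)=\frac12\int_0^1\sin|t-s|\,ds+o(1)\ge1-\cos\tfrac12+o(1).$$

This implies (13), and Lemma 3 completes the proof. $\square$

## 5. Discontinuous images

Case 3 of Theorem 2 excludes every exponent $\alpha<1$ for momenta on edges when $n\ge2$. We now find the exact modulus, in every dimension.

**Theorem 4.** *Let $\omega$ be a modulus.*

*(a) If $\int_0^1dr/\sqrt{r\omega(r)}=\infty$ and $(K_\omega)$ holds, every momentum generates exactly one geodesic.*

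*(b) If the integral converges, there are a two-dimensional space $V\subset C^{1,\omega}$, a smooth convex domain $U\Subset M$ and a family of smooth targets indexed by an open interval with the following property. For the template $\mathbf 1_U$, all minimizers of (1), for all these targets, have the same initial momentum. Minimizers for different targets give different sets $\phi_1(U)$.*

*Proof.* (a) For two geodesics, (3) gives $\|v_t-\tilde v_t\|_V\le C(D+\Pi)$. The equations for $\phi$ and $p$ then give

$$D(t)\le C\int_0^t(D+\Pi),\qquad\Pi(t)\le C\int_0^t\big(D+\Pi+\omega(D)\big).$$

Since $D$ is bounded, concavity gives $D\le C\omega(D)$. Applying Gronwall's inequality to each estimate, we obtain

$$D(t)\le Y(t):=C\int_0^t\int_0^s\omega(D(r))\,dr\,ds.$$

Now $\ddot Y\le C\omega(Y)$, $\dot Y\ge0$ and $Y(0)=\dot Y(0)=0$. Multiplying by $\dot Y$ and integrating gives $\dot Y^2\le2CY\omega(Y)$. Osgood's lemma yields $Y=0$, hence $D=\Pi=0$.

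(b) *The data.* Choose $U$ to coincide with the slab $\{-\frac12<y<0\}$ in the cylinder $\{|x'|<\frac14\}$. Put $\Omega(y)=\int_0^{|y|}\omega$. Choose compactly supported $C^{1,\omega}$ fields $X_1,X_2$ on $M$, parallel to $\mathbf e$, such that in this cylinder

$$(X_1,X_2)=(\mathbf e,-\Omega(y)\mathbf e)\ \text{ for }|y|<\tfrac18,\qquad(X_1,X_2)=(-\mathbf e,\mathbf e)\ \text{ for }|y+\tfrac12|<\tfrac18.$$

Let $V$ have $(X_1,X_2)$ as an orthonormal basis, and write $v=uX_1+cX_2$.

Let $\theta$ be a smooth probability density supported in $\{|x'|<\frac14\}$, with $\theta=1$ if $n=1$. Let $\chi\in C_c^\infty(-\frac14,\frac14)$ equal $1$ on $[-\frac18,\frac18]$. For a small fixed $\varepsilon>0$ and $|\mu-\varepsilon|<\varepsilon/2$, take the target

$$I_\mu=\tfrac12+\tfrac12\theta(x')\big(\mu\chi(y)-\varepsilon\chi(y+\tfrac12)\big).$$

*The optimality conditions.* Comparison with $v=0$ shows that a minimizer has $\|v\|_{L^2}=O(\sqrt\varepsilon)$. The displacements $q$ and $q_*$ of the upper and lower faces are therefore $O(\sqrt\varepsilon)$. Near the minimizer we have

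$$\dot q=u-c\,\Omega(q),\qquad\dot q_*=c-u,\qquad\mathcal J=\frac12\int_0^1(u^2+c^2)-\mu q(1)-\varepsilon q_*(1)+\text{const}.$$

Stationarity gives

$$u=p-\varepsilon,\qquad c=\varepsilon-p\,\Omega(q),\qquad\dot p=c\,p\,\Omega'(q),\qquad p(1)=\mu.$$

For small $\varepsilon$ it follows that $\varepsilon/4\le p\le2\varepsilon$ and $\varepsilon/2\le c\le\varepsilon$. By (6), the initial momentum is

$$m_0=\theta(x')\big(p(0)\,\delta_{\{y=0\}}+\varepsilon\,\delta_{\{y=-1/2\}}\big)\mathbf e.$$

*The initial momentum is constant for $\mu$ near $\varepsilon$.* Let $g(t)=\exp\int_0^tc\,\Omega(q)/q$, the quotient being $0$ when $q=0$. Then $\frac12\le g\le2$, and

$$\frac d{dt}(gq)=gu,\qquad\dot u=cp\,\operatorname{sgn}(q)\,\omega(|q|). \tag{15}$$

Suppose that $u(0)\ne0$. By (15), $q$ and $u$ both have the sign of $u(0)$ on $(0,1]$. With $Y=g|q|$, concavity of $\omega$ gives

$$\tfrac12|u|\le\dot Y\le2|u|,\qquad\frac d{dt}|u|\ge\frac{\varepsilon^2}{16}\omega(Y).$$

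Consequently

$$u^2\ge\frac{\varepsilon^2}{16}\Omega(Y)\ge\frac{\varepsilon^2}{32}Y\omega(Y),\qquad\text{and so}\qquad\int_0^{Y(1)}\frac{dr}{\sqrt{r\omega(r)}}\ge\frac\varepsilon{12}.$$

Since the integral converges at $0$, this bounds $Y(1)$ from below. Hence $|\mu-\varepsilon|=|u(1)|\ge\eta$, where $\eta\in(0,\varepsilon/2)$ depends only on $\varepsilon$ and $\omega$. For $|\mu-\varepsilon|<\eta$, every minimizer must therefore have $u(0)=0$, that is, $p(0)=\varepsilon$. The initial momenta coincide.

*The deformed templates differ.* For these minimizers, constancy of the speed gives

$$u^2+\big(\varepsilon-(\varepsilon+u)\Omega(q)\big)^2=\varepsilon^2.$$

If $q=0$, this forces $u=0$. Otherwise $0<\Omega(q)<1$, and this quadratic in $u$ has one root of each sign. By (15), $gqu$ is nondecreasing, so $qu\ge0$. Thus $q(1)$ determines $u(1)=\mu-\varepsilon$, and $\phi_1(U)$ determines the target. $\square$

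## 6. Conclusion

For discontinuous images, the Lipschitz hypothesis of [Via] is optimal up to the square of a logarithm. For smooth images it can be lowered by exactly half a derivative. The reason for the exponent $1/2$ is that a $C^{1,\alpha}$ flow leaves a smooth momentum with only $\alpha$ derivatives, whereas uniqueness requires $1-\alpha$.

Two questions remain open. In Theorem 2 all fields vanish at the point $x_0$, and we do not know whether a smooth momentum can branch when $V$ contains all test fields on a neighbourhood of its support. In Theorem 3(b) only one branch is shown to be a minimizer, and we do not know whether two different optimal matchings of a smooth template to smooth targets can share their initial momentum.

## 7. Proof of the branching lemma

Since $u\equiv0$, the momentum stays paired by Lemma 2. Hence $\langle m_t,X\rangle=0$, and $\Lambda h$ is a geodesic.

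Fix $t_0\in[\frac12,\frac34]$ and $0<\eta\le\frac12$. Follow $h$ until time $t_0$, then solve (4) from $m_{t_0}$ with $b=(\eta,0,0,0)$. The norm stays at most $2$, so this is a trajectory; we keep the same notation for its components and moments. For $t\ge t_0$,

$$u(t_0)=\eta,\qquad\dot u=\varepsilon\sum_{j\ge j_0}j^22^{-j}f_j.$$

The moments are bounded at $t_0$ by (11). By (7) and (9), the moments, $\dot c$ and the $f_j$ then remain bounded by an absolute constant. Put $\tau=t-t_0$ and $\delta(t)=\int_{t_0}^tu$.

*The force exerted by one pair.* Suppose that $u>0$ on $[t_0,t)$. Fix $j\ge j_0$ and set $d=2^j\delta(t)$. Let $\Delta$ denote the difference between the two twins. The differences vanish at $t_0$, and (7) gives

$$\Delta\dot\zeta=i2^ju\,(\zeta_j^++\zeta_j^-)+ic\,\Delta a+\Delta R,\qquad\Delta\dot a=\kappa_j^2\big(\operatorname{Im}(\bar c\,\Delta\zeta)+\Delta S\big).$$

By (8), $|\Delta R|+|\Delta S|\le4^{-j_0}d$ on $[t_0,t]$. Gronwall's inequality gives $|\Delta\zeta|+|\Delta a|\le Cd$ there. On the same interval, (7) gives $|\zeta_j^\pm-\zeta_j^+(t_0)|\le C(d+\tau)$. Integrating the first equation, we get

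$$\Delta\zeta(t)=2id\big(\zeta_j^+(t_0)+O(d+\tau)\big).$$

Since $c(t)=c(t_0)+O(\tau)$, it follows that

$$f_j(t)\ge2d\Big(\operatorname{Re}(\bar c\zeta_j^+)(t_0)-C(d+\tau)\Big)-4^{-j_0}d.$$

By (13), there is an absolute constant $\tau_1\in(0,\frac14]$ such that $f_j\ge d/10$ whenever $d,\tau\le\tau_1$.

*A lower bound independent of $\eta$.* Take $\delta_0$ from (12), and let $\tau_0=\min(\tau_1,\delta_0/2)$. Since $|u|\le2$, we have $\delta\le\delta_0$ for $\tau\le\tau_0$. As long as $u>0$ and $0<\tau\le\tau_0$, inequality (12) gives

$$\ddot\delta\ge\frac\varepsilon{50}\,\delta\log^3\frac1\delta.$$

Thus $u$ increases and cannot reach $0$, so the inequality holds for all $\tau\in(0,\tau_0]$. Multiplying by $\dot\delta$ and integrating, we obtain

$$\dot\delta^2\ge\frac\varepsilon{25}\int_0^\delta s\log^3\frac1s\,ds\ge\frac\varepsilon{50}\,\delta^2\log^3\frac1\delta.$$

This says that $\frac d{dt}\big(\log\frac1\delta\big)^{-1/2}\ge\sqrt{\varepsilon/200}$. Therefore

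$$\delta(t_0+\tau)\ge\exp\Big(-\frac{200}{\varepsilon\tau^2}\Big),\qquad0<\tau\le\tau_0. \tag{16}$$

*Passage to the limit.* Let $\eta\to0$ along a subsequence given by Lemma 1. The limit solves (4) with $b=0$, equals the original trajectory on $[0,t_0]$, and satisfies (16). Its component $u=\langle m_t,X\rangle$ is determined by its velocity field, and it vanishes identically on no interval $[t_0,t_0+\tau]$. The corresponding geodesic therefore leaves $\Lambda h$ exactly at $t_0$. $\square$

## 8. Appendix

### 8.1. Proof of Lemma 1

Let $h\in C([0,\tau],\mathcal H)$ have norm at most $R$. The transported measures are supported in a fixed ball, and their mass is at most $e^{CR\tau}\|m_0\|$. By Ascoli's theorem, $\Lambda$ is compact as a map into the continuous fields on that ball. So the vectors $\Lambda^*m_t$ lie in a fixed compact subset of $\mathcal H$. By (2), they are Lipschitz in $t$, with constant $CRe^{CR\tau}\|m_0\|$.

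Hence $h\mapsto\Lambda^*m$ is a compact map on $C([0,\tau],\mathcal H)$. It is continuous by (3), Gronwall's inequality and the uniform continuity of $dv$. For $R=\|b+\Lambda^*m_0\|+1$ and small $\tau$, Schauder's theorem gives a solution of (4).

Every solution is bounded, hence Lipschitz, and (2) gives

$$\frac12\frac d{dt}\|h_t\|^2=\langle m_t,[v_t,v_t]\rangle=0\quad\text{a.e.}$$

The mass therefore grows at most exponentially. On a bounded interval the construction can thus be repeated with time steps bounded below. The last assertion of the lemma follows from the same compactness and continuity. $\square$

### 8.2. Proof of Lemma 4

Let $\|g\|_{\mathcal N^\beta}=1$. The bound for products, and the estimates $\|g-g_r\|_{L^1}\le Cr^\beta$ and $\|\nabla g_r\|_{L^1}\le Cr^{\beta-1}$, follow directly from the definition. For a bi-Lipschitz $\psi$, these estimates give

$$\|g\circ\psi(\cdot+l)-g\circ\psi\|_{L^1}\le Cr^\beta+C|l|r^{\beta-1}.$$

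Taking $r=|l|$ proves the bound for compositions.

For the last inequality, note that $g_s-g_{2s}=g*(\varrho_s-\varrho_{2s})*(\varrho_s+\varrho_{2s})$. Therefore

$$\Big|\int G\,\partial_i(g_s-g_{2s})\Big|\le\|g*(\varrho_s-\varrho_{2s})\|_{L^1}\,\|G*\partial_i(\varrho_s+\varrho_{2s})\|_\infty\le Cs^\beta s^{-\beta}\|G\|_{C^{1-\beta}}.$$

Sum over the $O(\log(2/r))$ values $s=2^lr\le1$, $l\ge0$. The remaining term, at a scale between $1$ and $2$, is at most $C\|G\|_\infty$. $\square$
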